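# Computing Pareto Fronts of Branching Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic programs that fork threads describe planning problems with unboundedly many agents. We study programs with finitely many parameterless procedures, rational coin flips, nondeterministic choice, recursion, and forks. Threads share no data, and each resolves its choices from its own ancestry. These are the *ordered branching Markov decision processes* of Etessami and Martinov. An objective is any rational-valued function of the set of targets hit during an execution, so reaching and avoiding may be combined freely.

We prove that the closure of the set of achievable objective vectors is computable to any precision, for any finite number of targets and objectives and without a termination assumption. This settles the approximation form of the quantitative multiobjective problem that Etessami and Martinov left open. The core is a computable depth beyond which strategies may be taken to be static, up to a prescribed error. We give no complexity bound and do not decide exact achievability.

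## 1 Introduction

A probabilistic program with nondeterminism leaves decisions to a strategy, and a strategy usually has to balance several quantities. The possible trade-offs form a *Pareto front*. For finite Markov decision processes (MDPs), this front can be computed [5, 9]. For infinite-state programs, Verscht et al. [14] characterize the almost achievable trade-offs as a least fixpoint over convex sets, and bound it by user-supplied invariants. Unrolling the program approximates the fixpoint from within, but does not tell us when to stop.

This leads to two questions: *for which infinite-state programs can the Pareto front be computed, and can strategies for its points be synthesized automatically?*

We give a positive answer for programs that fork independent threads. Such a program generates a random, possibly infinite tree, and the objectives concern the targets occurring in it. For one target, optimal probabilities can be approximated in polynomial time [7]. For several targets, Etessami and Martinov [6] decide whether all can be reached almost surely or limit-surely. They leave the quantitative questions open. We know of no earlier algorithm even for approximating the optimal probability of reaching two targets together.

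The difficulty is that rare events cannot be discarded. A program may spawn a million threads, each of which hits a target with probability one in a million, after a million generations. Such behavior is invisible to a short unrolling, yet changes the outcome substantially. We show that branching at very small probabilities has only one lasting nonlinear effect, the flow $s\mapsto s/(1+\kappa s)$, and that this flow can be simulated at a computable depth.

**Contributions.**

- We give a computable depth bound for derivations in which the expected contribution of the side branches along every path is bounded (Section 5).
- We remove this restriction by induction on the targets. Every strategy is approximated by a mixture of pure strategies of computable depth (Section 6).
- We eliminate the shared coin used for mixing. This handles the generally nonconvex achievable sets of [6] (Section 7).

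Proofs not given in the main text appear in the appendix.

## 2 Overview

Consider a dispatcher that starts any number of workers. A worker may stop, attempt a job, or try to replicate:

$$
\begin{aligned}
\mathit{Main}&:=\mathsf{skip}\ \square\ (\mathit{Main}\parallel \mathit{Work}),\\
\mathit{Work}&:=\mathsf{skip}\ \square\ \mathit{Try}\ \square\ \big(\{\mathsf{skip}\}[\tfrac12]\{\mathit{Work}\parallel \mathit{Work}\}\big),\\
\mathit{Try}&:=\big(\{\mathsf{hit}(\mathit{good})\}[\tfrac12]\{\mathsf{skip}\}\big)\parallel\big(\{\mathsf{hit}(\mathit{bad})\}[\tfrac1{10}]\{\mathsf{skip}\}\big).
\end{aligned}
$$

Here $\square$ is nondeterministic choice and $\parallel$ is a fork. We want to hit *good* and to avoid *bad*.

### 2.1 State of the Art: A Single Target

Either goal alone can be met with probability one. With a single target, each type of thread is summarized by one number, its optimal probability of missing the target. These numbers solve a finite system of min/max polynomial equations [7].

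### 2.2 From One Target to Several

With two targets, the best behavior of a thread depends on the strategies of the other threads, whose outcomes it cannot see. A type must now be summarized by a set of vectors.

Behavior at arbitrary depth also matters. Let *Main* start $j$ workers, let them replicate for $j$ rounds, and let each survivor attempt the job with probability $2/j$. One round maps a hitting probability $s$ to $s-s^2/2$. If one attempt hits a target with probability $s$, then the program hits it with probability tending to

$$1-\exp\Big(-\frac{2s}{1+s}\Big)\qquad(j\to\infty).$$

No hit occurs above depth $j$. We therefore ask:

> **(Q1)** Can the set of almost achievable vectors be computed to a given precision?
>
> **(Q2)** Can finitely described strategies for these vectors be synthesized?

### 2.3 Pareto Fronts via a Computable Depth Bound

One depth bound answers both questions. Where hitting probabilities are not small, every proper fork makes a hit in a side branch more likely. After boundedly many such forks, some target hardly matters any more, and induction applies.

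Where hitting probabilities are small, forks are almost additive. Their second-order terms can accumulate, but a variance estimate shows that they do so only between threads with nearly proportional probabilities. The accumulated effect is the map $s/(1+\kappa s)$ from the example.

## 3 Fork Programs

A *fork program* has $n$ procedure names, called *types*, and a set $K$ of $k$ *targets*. Each type has one of the following bodies, where $Y,Z$ are types, $t\in K$, and $\lambda\in(0,1)$ is rational:

$$\mathsf{skip}\quad\big|\quad \mathsf{hit}(t)\quad\big|\quad \{Y\}[\lambda]\{Z\}\ \text{(coin)}\quad\big|\quad Y\,\square\,Z\ \text{(choice)}\quad\big|\quad Y\parallel Z\ \text{(fork)}.$$

Unfolding a type gives a possibly infinite binary tree. A *strategy* assigns to each choice node of this tree a distribution on its two children. An *execution* starts at the root. It continues into both children of a fork, and into one random child of a coin or choice. All random decisions are independent. The *outcome* $R\subseteq K$ is the set of targets hit.

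This is a binary form of the ordered branching MDPs of [6]. A node encodes its ancestor history. A target nonterminal that continues to reproduce is modeled by forking off $\mathsf{hit}(t)$.

**Definition 3.1 (Simple Strategies).** A strategy is *pure* if it never randomizes. It is *static* if it is pure and depends only on the current type. It has *depth $N$* if it follows some static strategy from each node of depth $N$ onwards. A *mixed strategy* draws one of finitely many pure strategies before the execution starts.

Mixed strategies correspond to the mixed determinizations of [14]. They can be more powerful than strategies. Two parallel copies of $\mathsf{hit}(a)\,\square\,\mathsf{hit}(b)$ need a shared coin to produce $\{a\}$ and $\{b\}$ with probability $\frac12$ each.

## 4 Reasoning about Multiple Targets

### 4.1 Profiles and Achievable Points

The *profile* of a strategy is the vector

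$$y_S=\Pr(R\cap S\neq\emptyset),\qquad\emptyset\ne S\subseteq K.$$

By inclusion–exclusion, the distribution of $R$ is an affine function of $y$. We write $y_t$ for $y_{\{t\}}$ and $|y|$ for the maximum norm. On nonnegative combinations of profiles, $|y|=y_K$ is linear. Operations on vectors are componentwise.

> **Problem 1.** Given a fork program, an initial type, and objectives $f_1,\dots,f_d:2^K\to\mathbb Q$, approximate the set of vectors $(\mathbb E f_1(R),\dots,\mathbb E f_d(R))$ attained by strategies.

**Theorem 4.1 (Computable Depth Bound).** Given a fork program and a rational $\varepsilon>0$, one can compute integers $N,q$ with the following property. From every type, every profile is within $\varepsilon$ of the profile of a depth-$N$ strategy whose probabilities are multiples of $1/q$.

**Corollary 4.2 (Pareto Fronts and Synthesis).** In Problem 1, one can compute finitely many finitely described strategies, and their objective vectors, such that every attained vector is within $\varepsilon$ of one of them. In particular, the following can be computed to any precision:

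- the set of attained vectors, its downward closure, and its convex hull, in Hausdorff distance;
- the supremum probability of any Boolean combination of the events $t\in R$.

*Proof.* Theorem 4.1 leaves finitely many strategies to evaluate. Under a static strategy, the probabilities of missing $S$ are the greatest solution in $[0,1]^n$ of a polynomial system [7]. They are therefore computable real algebraic numbers. ∎

The corollary also covers objectives that depend on the numbers of hits, capped at a given $M$. Replace each $\mathsf{hit}(t)$ by a hit of one of $2^j$ uniformly chosen copies of $t$. The new outcome determines the capped counts except with probability at most $kM^22^{-j}$.

### 4.2 Derivations

Let $p$ be the minimum of $\frac12$ and all branch probabilities of coins. Put

$$\delta=p^n,\qquad \gamma_N=p^{N+n}.$$

Let $\mathcal P_N(X)$ be the convex hull of the profiles of pure depth-$N$ strategies from $X$. We call these finitely many profiles its *generators*. We omit $X$ when it is the type of the node under discussion.

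For $J\subseteq K$, the *$J$-forced* types form the least set containing

- the types with body $\mathsf{hit}(t)$, $t\in J$;
- the coins and forks with a $J$-forced child;
- the choices with two $J$-forced children.

The other types are *$J$-safe*. For $J=K$ we say *forced* and *safe*.

**Lemma 4.3 (Gaps).**

1. From a $J$-safe type, some static strategy visits only $J$-safe types. In particular, $0\in\mathcal P_0(X)$ for safe $X$.
2. From a $J$-forced type, $y_J\ge\delta$ for every strategy. From any type, a $J$-forced node is visited with probability at most $y_J/\delta$.
3. The nonzero coordinates of generators of $\mathcal P_N$ are at least $\gamma_N$. If $t$ can be hit from $X$, then some static strategy hits it with probability at least $\delta$.

A *derivation* is a finite initial part of an unfolding, with a vector of numbers in $[0,1]$ at each leaf. Edges out of coins and choices are weighted by their probabilities, and children of weight zero are omitted. Edges out of forks have weight one. The derivation is *pure* if each inner choice has one child.

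The *value* $y(u)$ is computed bottom-up. Coins and choices take weighted averages, and forks take

$$y\vee z=y+z-yz .$$

We write $P(u)$ for the product of the weights from the root to $u$. The *side branches* of a path are the children that it does not take at forks.

**Lemma 4.4 (Stability).**

1. The value is affine in each leaf. A pure derivation of height $j$ with leaves in $\mathcal P_N$ has its value in $\mathcal P_{N+j}$.
2. Errors $e_u$ introduced at nodes $u$ change the root value by at most $\sum_uP(u)e_u$, in each coordinate.
3. If $a\in[0,1]$ and $y'_S\ge ay_S$ at all leaves, then the same holds at all nodes.

**Lemma 4.5 (Density).** Every profile is a limit of values of derivations whose leaves carry profiles of static strategies.

Lemma 4.5 gives no bound on the height. The rest of the paper supplies one.

## 5 Compressing Derivations of Bounded Load

All derivations in this section are pure. A *mass function* assigns a number $m(u)\ge0$ to each node. At an inner node, it equals the edge-weighted sum over the children. Thus masses add at forks. The *canonical mass* has $m(v)=|y(v)|$ at the leaves, so that $|y(u)|\le m(u)$ everywhere.

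The *load* is the largest total mass of the side branches of a path. We write $m_0$ for the mass of the root, and $m_1,m_2$ for the masses of the children of a fork.

We often use the following identity. For any set $U$ of nodes and any numbers $c_u$,

$$\sum_{u\in U}P(u)m(u)c_u=\sum_{v\text{ leaf}}P(v)m(v)\sum_{u\in U\text{ on the path to }v}c_u. \tag{1}$$

Applied to the children of forks, it shows that load at most $L$ implies

$$\sum_{u\text{ fork}}P(u)\,m_1m_2\le Lm_0/2. \tag{2}$$

**Theorem 5.1 (Bounded Load).** Given $N,L,\varepsilon$, one can compute $N'$ with the following property. If a derivation has leaves in $\mathcal P_N$ and its canonical mass has load at most $L$, then its value is within $\varepsilon m_0$ of $\mathcal P_{N'}$.

We treat regions of large and small mass separately.

### 5.1 Thick Regions

**Lemma 5.2 (Thick Compression).** Given $N,L,\varepsilon$ and $\eta>0$, one can compute $N'$ with the following property. Suppose that a derivation has a mass function of load at most $L$, that its inner nodes have mass at least $\eta$, and that its leaves carry $z(v)\in\mathcal P_N$ with $|z(v)|\le2m(v)$. Then its value is within $\varepsilon m_0$ of $\mathcal P_{N'}$.

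### 5.2 Thin Regions

The *safe graph* has the safe types as vertices, with edges to their safe children. A *component* is a strongly connected component of this graph. For safe $X$, let $\mathcal C_N(X)$ be the cone generated by $\mathcal P_N(X)$. Then

$$\mathcal C_N(Y)\subseteq\mathcal C_{N+n}(X)\quad\text{if }X\text{ reaches }Y\text{ in the safe graph}, \tag{3}$$

$$z\in\mathcal C_N(X),\ |z|\le\gamma_N\quad\Longrightarrow\quad z\in\mathcal P_N(X). \tag{4}$$

For (3), follow a shortest path to $Y$ and give every other branch the profile $0$. For (4), the coefficients of the nonzero generators sum to at most one, and we put the remaining weight on $0$.

A safe fork $X$ is *internal* if both children lie in its component $\Gamma$. For such $X$, let $h$ be the least $[0,\infty]$-valued solution of the following equations:

- $h_X=1$, and $h_Y=0$ outside $\Gamma$;
- for $Y\in\Gamma\setminus\{X\}$, $h_Y$ is the maximum, weighted average, or sum of $h$ over the children, according as $Y$ is a choice, coin, or fork.

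Let $\mu_X$ be the sum of $h$ over the children of $X$. It is the optimal expected number of first returns to $X$, and is computable by linear programming. Strong connectivity makes $h$ positive on $\Gamma$, and finite if $\mu_X$ is finite. We call $X$ *pumping* if it is internal and $\mu_X\ge1$.

Put $\varphi_\kappa(s)=s/(1+\kappa s)$. These maps are 1-Lipschitz on $[0,\infty)$ and satisfy $\varphi_\kappa\circ\varphi_{\kappa'}=\varphi_{\kappa+\kappa'}$.

**Lemma 5.3 (Pumping).** Given a pumping type $X$, an integer $N$, and rationals $\kappa,\varepsilon>0$, one can compute $N'$ such that $\varphi_\kappa(s)$ is within $\varepsilon$ of $\mathcal C_{N'}(X)$ for every $s\in\mathcal C_N(X)$ with $|s|\le1$.

The *ideal rule* evaluates a fork by $\varphi_\kappa(z_1+z_2)$ instead of $z_1\vee z_2$, where

$$\kappa=\begin{cases}m_1m_2/(m_1+m_2)^2&\text{at a pumping fork of positive mass},\\0&\text{at every other fork.}\end{cases}$$

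The next two lemmas say that this rule is accurate at small mass and can be simulated at bounded depth.

**Lemma 5.4 (Accuracy).** Given $L$, one can compute $c$ with the following property. Let a derivation have leaves in some $\mathcal P_N$ and canonical load at most $L$. For all $\eta\in(0,1]$, in each coordinate,

$$\sum_{u\text{ fork},\ m(u)<\eta}P(u)\,\big|y_1\vee y_2-\varphi_\kappa(y_1+y_2)\big|\ \le\ c\sqrt\eta\;m_0 .$$

**Lemma 5.5 (Thin Compression).** Given $N,L,\varepsilon$, one can compute $N'$ with the following property. Suppose that a derivation has only safe types, a mass function of load at most $L$, and leaves $z(v)\in\mathcal P_N$ with $|z(v)|\le2m(v)$. Then its value under the ideal rule is within $\varepsilon m_0$ of $\mathcal C_{N'}$.

### 5.3 Combining the Regions

*Proof of Theorem 5.1.* Assume $\varepsilon\le1$. Choose $\eta\le p\delta$ with $c\sqrt\eta\le\varepsilon/3$. Then choose an integer $\ell$ with $(2+4L/\eta)/\ell\le\varepsilon/3$.

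*Regions.* Let $\eta_1,\dots,\eta_\ell\in(0,\eta/2]$ be thresholds, to be fixed below. Starting at the root, divide the derivation into rounds. In round $r$, a *thick region* extends down to the first nodes of mass below $\eta_r$. From each of these, a *thin region* extends down to the first nodes of mass at least $\eta$, where round $r+1$ begins. Every region also stops at the original leaves.

All nodes of a thin region, including its leaves, have mass below $\eta/p\le\delta$. They are therefore safe.

*Few rounds matter.* Let $\nu_r$ be the sum of $P(u)m(u)$ over the inner nodes that start a thin region of round $r$. Then $m_0\ge\nu_1\ge\nu_2\ge\cdots$.

Consider $g(m)=\min(m,\eta/2)$. By concavity, its weighted sum does not increase when we pass from a coin to its children. At a fork, the increase is zero if $m\le\eta/2$. Otherwise it is at most $\min(m_1,m_2)\le4m_1m_2/\eta$.

For $r\ge2$, we have $g\le m/2$ where a thick region starts and $g=m$ where a thin one starts. Hence

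$$\nu_r\le\frac{\nu_{r-1}}2+\frac4\eta\sum_{\text{thick forks of round }r}P(u)m_1m_2 .$$

Summing and using (2) gives $\sum_r\nu_r\le(2+4L/\eta)m_0$. Thus $\nu_\ell\le\varepsilon m_0/3$.

*Idealization.* Replace the thin regions of round $\ell$, and everything below them, by $0$. Use the ideal rule in all other thin regions. The resulting values $\tilde y$ satisfy $0\le\tilde y(u)\le\min(1,m(u))$. The ideal rule is 1-Lipschitz in each argument, so errors add as in Lemma 4.4(2). By Lemma 5.4, the root changes by at most $2\varepsilon m_0/3$. This holds for every choice of the thresholds.

*Realization.* Process the regions from round $\ell$ upwards, retaining the original masses. Apply Lemma 5.2 to thick regions and Lemma 5.5 to thin ones, each time with precision $\varepsilon/(6\ell)$. At the root $u$ of a region, the accumulated error is at most $\varepsilon m(u)/3$. So all approximants have norm at most $2m(u)$, as the lemmas require.

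The thresholds are fixed along the way. Take $\eta_\ell=\eta/2$. For $r<\ell$, Lemma 5.5 yields a depth $N_r$ for the thin regions of round $r$. It depends only on $\eta_{r+1},\dots,\eta_\ell$ and the given parameters. Take $\eta_r=\min(\eta,\gamma_{N_r})/2$. By (4), the approximants at the roots of these thin regions lie in $\mathcal P_{N_r}$. They can thus serve as leaves of the thick regions of round $r$.

No parameter depends on the derivation, and the total error is at most $\varepsilon m_0$. ∎

## 6 From Bounded Load to Mixed Strategies

An approximation that is substituted at unboundedly many nodes must have small *relative* error. Write $y\approx_\varepsilon y'$ if $y'\ge(1-\varepsilon)y$ and $y\ge(1-\varepsilon)y'$. Such errors add when approximations are chained. By Lemma 4.4(3), derivations do not amplify them.

**Theorem 6.1 (Relative Approximation by Mixtures).** Given a fork program and a rational $\varepsilon>0$, one can compute $N$ such that, from every type, every profile $y$ satisfies $y\approx_\varepsilon y'$ for some $y'\in\mathcal P_N$.

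We argue by induction on the number of targets, for all programs at once. The case $k=0$ is trivial. The induction hypothesis is used through the following lemma.

**Lemma 6.2 (Neglecting One Target).** Assume Theorem 6.1 for fewer than $k$ targets. Given $\varepsilon$, one can compute $N$, $C\ge1$, and $\alpha>0$ with the following property. For every profile $y$ and every $t\in K$, there is $y'\in\mathcal P_N$ such that

$$y/C\le y'\le Cy\qquad\text{and}\qquad y'_S\approx_\varepsilon y_S\ \text{ whenever }t\notin S .$$

If $\min_{s\in K}y_s<\alpha|y|$, one can require $y'\approx_\varepsilon y$ in all coordinates.

*Proof of Theorem 6.1.* Assume $\varepsilon\le\frac12$. It suffices to achieve error $2\varepsilon$. The polytopes are compact, and the relation $\approx_{2\varepsilon}$ is closed and convex. Resolving the choices of a derivation independently in advance expresses its value as a convex combination of values of pure derivations. By Lemma 4.5, we may therefore assume that $y$ is the value of a pure derivation with static leaves.

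Take $N,C,\alpha$ from Lemma 6.2. By its last assertion, we may assume $y_S\ge\alpha|y|$ for all $S$ at the root.

*Cutting.* Put $L=2kC^2/\varepsilon$. Cut the derivation at the first nodes $u$ for which the side branches $w$ of the path to $u$ satisfy $\sum_w|y(w)|\ge L$. At such a node, some target $t(u)$ satisfies $\sum_wy_{t(u)}(w)\ge L/k$. Replace $y(u)$ by the vector that Lemma 6.2 provides for $t(u)$. Denote the new values by $y'$. Lemma 4.4(3) gives $y/C\le y'\le Cy$ at every node.

*The root hardly changes.* Fix $S$ and suppress it from the notation. Define

$$a(u)=(1-\varepsilon)\prod_w\big(1-\varepsilon y(w)/2\big),$$

where $w$ ranges over the side branches of the path to $u$. We show $y'(u)\ge a(u)y(u)$ bottom-up.

At an unchanged leaf, or a cut with $t(u)\notin S$, this follows from $a(u)\le1-\varepsilon$. At a cut with $t(u)\in S$, it follows from $a(u)\le e^{-\varepsilon L/(2k)}\le1/C$. Coins and choices preserve the inequality. At a fork with $a=a(u)$, we have $\varepsilon\le1-a$ and hence

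$$y_1'\vee y_2'\ \ge\ a(y_1+y_2)-a\varepsilon y_1y_2-a^2y_1y_2\ \ge\ a\,(y_1\vee y_2).$$

The same argument applies with $y$ and $y'$ exchanged. The relevant side sums are then at least $L/(kC)$, and $e^{-C}\le1/C$. Thus $y'\approx_\varepsilon y$ at the root.

*The load is bounded.* Along each path of the cut derivation, $\sum_w|y'(w)|\le L_1:=C(L+1)$. For numbers in $[0,1]$,

$$x\vee z=x(1-z/2)+z(1-x/2),\qquad 1-z/2\ge e^{-z}.$$

Expanding the $K$-coordinate with this identity gives $|y'(u)|\ge e^{-L_1}m(u)$ for the canonical mass of the cut derivation. Its load is therefore at most $L_1e^{L_1}$.

Theorem 5.1 now yields a computable $N'$ and $y''\in\mathcal P_{N'}$ with $|y''-y'|\le\varepsilon\alpha|y'|/4$ at the root. There, $y'_S\ge y_S/2\ge\alpha|y'|/4$ for every $S$. Hence $y''\approx_\varepsilon y'\approx_\varepsilon y$. ∎

## 7 From Mixed Strategies to Synthesized Strategies

Theorem 6.1 uses a shared coin. We remove it by randomized rounding, applying the theorem only at nodes that are reached with small probability.

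A *split* is a coin, or a choice with two children of positive weight. An *$(N,q)$-derivation* has generators of $\mathcal P_N$ at its leaves, and its choice weights are multiples of $1/q$.

**Lemma 7.1 (Rounding).** Given $\varepsilon$, one can compute $N,q,j$ such that every profile is within $\varepsilon$ of the value of an $(N,q)$-derivation with at most $j$ splits on each path.

**Lemma 7.2 (Shortening).** Given $N,q,j,\varepsilon$, one can compute $H$ with the following property. If an $(N,q)$-derivation has value $y$ and at most $j$ splits on each path, then some $(N,q)$-derivation of height at most $H$, from the same type, has value $y'\approx_\varepsilon y$.

*Proof of Theorem 4.1.* Apply both lemmas with precision $\varepsilon/2$. An $(N,q)$-derivation of height $H$ describes a strategy of depth $N+H$ whose probabilities are multiples of $1/q$. ∎

## 8 Related Work

The starting point of this work is the multiobjective preexpectation transformer of Verscht et al. [14]. Our polytopes follow its treatment of coins and choices, with an additional bilinear rule for forks. That paper lists recursion, and objectives that combine maximization with minimization, as future directions.

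**Multiobjective model checking.** Pareto fronts of finite MDPs can be obtained by linear programming or weighted sums [5, 9]. Ashok et al. [1] give a stopping criterion for approximating the fronts of finite stochastic games. These methods use the finiteness of the state space.

**Controlled branching and recursion.** The closest work is [6], which introduces the multiobjective problem studied here and solves qualitative cases. The single-target case is due to Etessami, Stewart, and Yannakakis [7]. For sequential recursion with return values, even one optimal termination probability cannot be approximated in general [8].

**Techniques.** The maps $\varphi_\kappa$ are the Laplace exponents of Feller's branching diffusion. The limit calculation in Lemma 5.3 is the classical one for critical Galton–Watson processes [2, 10]. Identity (1) is a finite form of size-biasing [11], and $\approx_\varepsilon$ is a form of Thompson's metric [13]. Stratifying derivations by nested branching is reminiscent of [4]. The flow argument in Lemma 5.2 is standard for finite MDPs [3], and randomized rounding is due to Raghavan and Thompson [12]. The central new estimate is Lemma 5.4, which holds uniformly over all history-dependent controls.

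## 9 Conclusion

For fork programs, the trade-offs between arbitrary functions of the set of targets hit can be computed to any precision, together with witnessing strategies. This holds with or without a shared initial coin.

**Limitations and future work.** The depth bound arises from nested recursions and a terminating search, and we make no claim of efficiency. We do not decide whether a point is achievable exactly. Termination of the whole program is not among our objectives. Controllers that observe all threads, as in classical branching MDPs, form a different model that is not covered.

## A Omitted Proofs of Section 4

### A.1 Proof of Lemma 4.3

(1) Both children of a $J$-safe coin or fork are $J$-safe. At a $J$-safe choice, select a $J$-safe child.

(2) The $J$-forced types are generated in at most $n$ stages. By induction, a type of stage $i$ hits $J$ with probability at least $p^{i-1}$. For the second claim, condition on the first visited $J$-forced node in breadth-first order. The decisions in its subtree are independent of this conditioning.

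(3) A shortest path to a target repeats no type. Apply this to the static part of a depth-$N$ strategy for the first claim, and to the program for the second. ∎

### A.2 Proof of Lemma 4.4

On $[0,1]^2$, the operation $\vee$ is affine, monotone, and 1-Lipschitz in each argument. It also satisfies $(ay)\vee(az)\ge a(y\vee z)$ for $a\in[0,1]$. All claims follow by induction on the derivation. ∎

### A.3 Proof of Lemma 4.5

Fix a strategy, and let $R_j$ be the set of targets hit above depth $j$. For a node $u$ of depth $j$, let $y(u)$ be the profile from $u$, and put $J(u)=\{t:y_t(u)<\delta/k\}$. By Lemma 4.3(2), the type of $u$ is $J(u)$-safe. Switch at $u$ to a static strategy that avoids $J(u)$, and call the new outcome $R'$.

Let $B$ be the event that some visited node $u$ of depth $j$ has a target outside $J(u)\cup R_j$. Outside $B$, we have $R'=R_j$. Given the execution down to depth $j$, on $B$ the original strategy hits a new target with probability at least $\delta/k$. Hence

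$$\Pr(R'\ne R)\le(1+k/\delta)\Pr(R\ne R_j).$$

This tends to zero because $K$ is finite. ∎

## B Omitted Proofs of Section 5

### B.1 Proof of Lemma 5.2

The *rank* of a derivation is the largest number, on a path, of forks whose two children both have nonzero value.

**Claim.** Given $N,M$ and $\varepsilon\le1$, one can compute $N'$ such that the value $y$ of any derivation of rank at most $M$ with leaves in $\mathcal P_N$ is within $\varepsilon|y|$ of $\mathcal P_{N'}$.

For $M=0$, form a finite MDP on the types. Coins and choices act as in the program. At a fork, one may move to a child whose sibling is safe. At every type, one may stop and collect a generator of $\mathcal P_N$. The derivation describes a policy that stops in bounded time and collects $y$ in expectation.

The expected action counts of this policy lie in the polyhedron of nonnegative solutions of the flow equations. Recession directions of this polyhedron use no stopping action. At a vertex, the columns of the used actions are linearly independent. So a vertex uses one action per visited type and describes a memoryless pure policy that stops almost surely. Thus $y$ is a convex combination of values $z$ of such policies.

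If $z=0$, the initial type is safe and $z\in\mathcal P_0$. Otherwise $|z|\ge\delta\gamma_N$, by following a shortest path to a nonzero generator. The policy runs for more than $jn$ steps with probability at most $(1-\delta)^j$. Follow it for $jn$ steps, giving all side branches the profile $0$, and continue statically if it has not stopped. This gives a point of $\mathcal P_{N+jn}$ within $(1-\delta)^j$ of $z$. Choose $j$ with $(1-\delta)^j\le\varepsilon\delta\gamma_N$, and use the linearity of the norm on profiles.

For $M>0$, regard the topmost forks with two nonzero children as leaves of a rank-zero derivation. Approximate their children by induction with precision $\varepsilon/6$. Since $|y_1|+|y_2|\le2|y_1\vee y_2|$, the root changes by at most $\varepsilon|y|/3$. Then apply the case $M=0$ with precision $\varepsilon/3$. This proves the claim.

Now consider the derivation of the lemma. Independently replace each $z(v)$ by a random generator $e(v)$ with mean $z(v)$. This preserves the expected root value, and $\Pr(e(v)\ne0)\le2m(v)/\gamma_N$.

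Call a side branch *active* if it is an inner node or a leaf with $e\neq0$. The number of active side branches of the path to a leaf $v$ is independent of $e(v)$. Its expectation is at most $A=L/\eta+2L/\gamma_N$.

Cut each path at the first node where this number reaches $M$. Put $0$ there if the type is safe, and any static profile otherwise. By Lemma 4.3(2), the change is at most $1/\delta$ times the norm of the old value. By Markov's inequality, the expected error at the root is at most

$$\frac1\delta\sum_vP(v)\,|z(v)|\,\frac AM\le\frac{2A}{\delta M}\,m_0 .$$

Choose $M$ to make this at most $\varepsilon m_0/2$. Each cut derivation has rank at most $M$, and its expected norm is at most $(2+\varepsilon/2)m_0$. Apply the claim with precision $\varepsilon/(4+\varepsilon)$ and take expectations. ∎

### B.2 Proof of Lemma 5.3

A *context* is a finite pure derivation from $X$ with only safe types, each leaf of which is either zero or a hole of type $X$. Let $\xi$ be the random number of holes visited. Filling all holes with $s$ gives the value $F(s)$, where

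$$F(s)=1-\mathbb E(1-s)^\xi .$$

Let $\mathcal F$ consist of all finite compositions of these polynomials and the maps $s\mapsto\rho s$, for rational $\rho\in[0,1]$. Every member of $\mathcal F$ maps $\mathcal P_N(X)$ into $\mathcal P_{N'}(X)$ for a computable $N'$. The uniform closure $\overline{\mathcal F}$ on $[0,1]$ is closed under composition.

We first find $G\in\overline{\mathcal F}$ with

$$G(s)=s-bs^2+o(s^2),\qquad 0<b<\infty. \tag{5}$$

If $\mu_X>1$, finitely many iterations of the equations for $h$ give a context with $\mu=\mathbb E\xi>1$. Then $\Pr(\xi\ge2)>0$, and $G(s)=F(s/\mu)$ satisfies (5).

Suppose $\mu_X=1$. On $\Gamma\setminus\{X\}$, write the equations as $h=\max_\pi(A_\pi h+d_\pi)$, where $\pi$ ranges over static safe strategies. Since $h$ is positive and finite, each $A_\pi$ has spectral radius at most one.

For $\beta\in(0,1)$, let $h^\beta$ be the least solution with the right-hand side multiplied by $\beta$. A maximizing $\pi$ gives $h^\beta=\sum_i\beta^{i+1}A_\pi^id_\pi$. One $\pi$ works along a sequence $\beta\uparrow1$, and $h^\beta\uparrow h$. Therefore $h=\sum_iA_\pi^id_\pi$. It follows that $A_\pi^ih\to0$, so $A_\pi$ has spectral radius below one.

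Under $\pi$, the process stopped at $X$ and outside $\Gamma$ is thus subcritical with bounded offspring. Its total progeny has finite variance. Hence the number $\xi$ of first returns to $X$ has mean one and finite variance. Both children of $X$ return with positive probability, so $\Pr(\xi\ge2)>0$. Then $G(s)=1-\mathbb E(1-s)^\xi$ satisfies (5). It is the uniform limit of the polynomials of its finite truncations.

By (5), $1/G(s)-1/s\to b$ as $s\to0$, and $G(s)\le s$ for small $s$. Choose positive rationals $a_j$ with $jba_j\to\kappa$. Uniformly for $s\in(0,1]$, the $j$-fold iterate satisfies

$$\frac{a_j}{G^j(a_js)}=\frac1s+\kappa+o(1).$$

Thus $G^j(a_js)/a_j\to\varphi_\kappa(s)$ uniformly on $[0,1]$.

Consequently, some $F\in\mathcal F$ and some rational $a\in(0,\gamma_N]$ satisfy $|F(as)/a-\varphi_\kappa(s)|<\varepsilon$ on $[0,1]$. This condition is decidable, so enumeration finds such a pair. For a vector $s$ as in the lemma, (4) gives $as\in\mathcal P_N(X)$. Hence $F(as)/a\in\mathcal C_{N'}(X)$. ∎

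### B.3 Proof of Lemma 5.4

Fix a coordinate. Put $\theta(u)=y(u)/m(u)\in[0,1]$, with $\theta=0$ at mass zero.

*Pumping forks.* Consider $W(u)=m(u)\theta(u)^2$. At a coin, the weighted sum of $W$ over the children is at least $W(u)$, by convexity. At a fork of mass $m>0$,

$$W_1+W_2=\frac{(y_1+y_2)^2}{m}+\frac{m_1m_2}{m}(\theta_1-\theta_2)^2\ \ge\ W(u)+\frac{m_1m_2}{m}(\theta_1-\theta_2)^2 .$$

Telescoping, with $W\le m$ at the leaves, gives

$$\sum_{u\text{ fork}}P(u)\frac{m_1m_2}{m}(\theta_1-\theta_2)^2\le m_0. \tag{6}$$

At a pumping fork, put $s=y_1+y_2$ and $\bar\theta=s/m$. Then $\bar\theta$ lies between $\theta_1$ and $\theta_2$, and $\kappa s^2=m_1m_2\bar\theta^2$. If $m<\eta$, the local error is

$$\Big|m_1m_2\theta_1\theta_2-\frac{\kappa s^2}{1+\kappa s}\Big|\le m_1m_2\big(|\theta_1-\theta_2|+\eta\big).$$

By Cauchy–Schwarz, (2), and (6), these forks contribute at most $(\sqrt{L\eta}+L\eta)m_0$.

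At every other fork, the local error is $y_1y_2\le m_1m_2$. To bound these terms, we count changes of component.

*Entries.* Call a node an *entry* unless it and its parent are safe and lie in the same component. The root and all forced nodes are entries. A path with $i$ forced nodes has at most $(n+1)(i+1)$ entries.

From a forced node, follow children that are forced at earlier stages. Within $n-1$ steps, and with weight at least $\delta$, we reach a forced leaf. Its mass is at least $\delta$, and it is reached in this way from at most $n$ nodes. Thus

$$\sum_{u\text{ forced}}P(u)\le nm_0/\delta^2.$$

Moreover, $m(u)\le L+1$ at every node, as one sees by always descending to a child of largest mass. By (1),

$$B:=\sum_{u\text{ entry}}P(u)m(u)\le(n+1)\Big(1+\frac{n(L+1)}{\delta^2}\Big)m_0 .$$

*Forks that are not internal.* Such a fork has a child that is an entry. If its own mass is below $\eta$, then $m_1m_2$ is at most $\eta$ times the mass of that child. These forks contribute at most $\eta B$.

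*Internal forks with $\mu_X<1$.* Fix such a type $X$, with its component $\Gamma$ and function $h$. Put $\rho=\eta/\mu_X$ and

$$\Lambda(m,h)=\min_{0\le a\le\rho}\big(2(\rho-a)m+a^2h\big).$$

This function is nonnegative, monotone, concave, and positively homogeneous. It is at most $2\rho m$, and it equals $2\rho m-m^2/h$ when $h>0$ and $m\le\rho h$.

At an inner node in $\Gamma$, the weighted sum of $h$ over the children is at most the node's own value of $h$. The same therefore holds for $\Lambda$. At a node of type $X$ and mass $m<\eta$, the decrease is at least

$$\Lambda(m,1)-\Lambda(m,\mu_X)=m^2(1/\mu_X-1).$$

Telescoping from the entries into $\Gamma$ bounds the weighted sum of all decreases by $2\rho B$. Since $m_1m_2\le m^2$, type $X$ contributes at most $2\eta B/(1-\mu_X)$.

Adding the three kinds of contribution proves the lemma. ∎

### B.4 Proof of Lemma 5.5

Assume $\varepsilon\le1$, and let $\Delta\in(0,1]$ be rational. All constants in $O(\cdot)$ below are absolute and effective.

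Represent each ideal fork as a sum followed by a unary *flow node* that applies $\varphi_\kappa$. Give it the *duration* $f=\kappa m$, and omit it if $f=0$. Since $f\le\min(m_1,m_2)$, the total duration on a path is at most $L$. By the semigroup law, we may subdivide flow nodes so that each has duration at most $\Delta$.

Divide the tree into *slabs* according to the integer part of $T/\Delta$, where $T$ is the total duration strictly above a node. A path meets at most $L/\Delta+1$ slabs and spends duration at most $2\Delta$ in each.

We process the slabs bottom-up. Suppose that the leaves $v$ of a slab carry $z(v)\in\mathcal C_M$ with $|z(v)|\le3m(v)$. Measure $P$ from the root $u_0$ of the slab. Let $z(u)$ be the resulting values, and let $s(u)$ be the values when all flow nodes of the slab are skipped. Then $0\le z(u)\le s(u)\le3m(u)$, and $s(u)\in\mathcal C_{M+n}$ by (3).

A flow node with input $x$ subtracts $\kappa x^2/(1+\kappa x)\le9fm$. By (1), $|s(u)-z(u)|\le18\Delta m(u)$ everywhere. So the amount subtracted at a flow node $u$ is $\kappa_us(u)^2+O(\Delta f_um(u))$. Using (1) again,

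$$z(u_0)=s(u_0)-\sum_{u\text{ flow}}P(u)\kappa_us(u)^2+O\big(\Delta^2m(u_0)\big). \tag{7}$$

Put $w_u=f_u/(2\Delta)$. These numbers sum to at most one on each path of the slab. Consider the nonnegative combination

$$z^*=\sum_{u\text{ flow}}P(u)w_u\,\varphi_{2\Delta/m(u)}\big(s(u)\big)+\sum_{v\text{ leaf}}P(v)\Big(1-\sum_{u\text{ above }v}w_u\Big)z(v).$$

Rearranging gives

$$z^*=s(u_0)-\sum_{u\text{ flow}}P(u)\frac{\kappa_us(u)^2}{1+2\Delta s(u)/m(u)} .$$

By (1) and (7), $|z^*-z(u_0)|=O(\Delta^2m(u_0))$.

We have $\varphi_{2\Delta/m}(s)=3m\,\varphi_{6\Delta}(s/3m)$. Apply Lemma 5.3 to each pumping type, with parameter $6\Delta$ and precision $\Delta^2$. Together with (3) and $\sum_uP(u)w_um(u)\le m(u_0)$, this places $z^*$ within $3\Delta^2m(u_0)$ of $\mathcal C_{M'}$, for a computable $M'$.

The ideal rule is 1-Lipschitz in each argument. Hence the accumulated error at the root $u$ of any slab is $O(\Delta(L+\Delta))m(u)$. Choose $\Delta$ to make this at most $\varepsilon m(u)$. Exact ideal values have norm at most $2m(u)$, so the approximants have norm at most $3m(u)$, as assumed. ∎

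## C Omitted Proof of Section 6

### Proof of Lemma 6.2

Assume $\varepsilon\le\frac16$. It suffices to achieve error $3\varepsilon$. For each nonempty proper subset $J\subset K$, apply the induction hypothesis to two programs:

- the original program, with the targets outside $J$ ignored;
- the program restricted to the $J$-safe types, with each alternative that leads to a $J$-forced type redirected to the other alternative.

Pure strategies of either program give pure strategies of the original, of the same depth. Let $N$ be the largest depth obtained, or $0$ if $k=1$. Put

$$g=\varepsilon\gamma_N/8,\qquad\alpha=(g/k)^k,\qquad C=3/(\varepsilon\alpha\gamma_N).$$

If $y=0$, the type is safe and we take $y'=0$. Assume $y\ne0$.

*Case 1: $\min_sy_s<\alpha|y|$.* Sort the numbers $y_s$ in decreasing order. The largest is at least $|y|/k$, so some consecutive pair drops by a factor of at least $k/g$. The targets after the first such drop form a nonempty proper subset $J$ with

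$$y_J\le g\,y_S\qquad\text{for all }S\not\subseteq J .$$

In particular $y_J<\delta$, so the initial type is $J$-safe.

Modify the strategy so that it plays $J$-safely whenever it would enter a $J$-forced type. By Lemma 4.3(2), the new profile $y^0$ satisfies $|y^0-y|\le y_J/\delta$. Hence $y^0_S\approx_\varepsilon y_S$ for $S\not\subseteq J$. The induction hypothesis for the restricted program gives $y^1\in\mathcal P_N$ with $y^1\approx_\varepsilon y^0$ and $y^1_J=0$.

The induction hypothesis for the target set $J$ gives a combination $\sum_e\lambda_ee$ of generators that is $\approx_\varepsilon y$ on all $S\subseteq J$. The generators with $e_J>0$ have total weight $\lambda\le2y_J/\gamma_N$. Put

$$y'=(1-\lambda)y^1+\sum_{e_J>0}\lambda_ee .$$

For $S\subseteq J$, we have $y'_S\approx_\varepsilon y_S$. For every other $S$,

$$|y'_S-y^1_S|\le\lambda\le\varepsilon y_S/4\le\varepsilon y^1_S.$$

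Thus $y'\approx_{3\varepsilon}y$, which also gives the bounds with $C$.

*Case 2: $y_S\ge\alpha|y|$ for all $S$.* Take $y^1\in\mathcal P_N$ with $y^1_S\approx_\varepsilon y_S$ whenever $t\notin S$. For $k=1$, any point of $\mathcal P_N$ will do.

We can arrange $|y^1|\le2|y|/\gamma_N$. If the type is forced, this follows from $|y|\ge\delta$. If it is safe, replace by $0$ every generator in $y^1$ that hits no target other than $t$. The remaining generators have total weight at most $2|y|/\gamma_N$.

By Lemma 4.3(3), there is a static profile $y^2$ with $y^2_t\ge\delta$. Put $\lambda=\varepsilon\alpha|y|$ and $y'=(1-\lambda)y^1+\lambda y^2$.

If $t\notin S$, then $|y'_S-y^1_S|\le\lambda\le2\varepsilon y^1_S$, so $y'_S\approx_{3\varepsilon}y_S$. If $t\in S$, then

$$y_S/C\le\lambda\delta\le y'_S\le3|y|/\gamma_N\le Cy_S .$$

∎

## D Omitted Proofs of Section 7

### D.1 Proof of Lemma 7.1

By Lemma 4.5, at a cost of $\varepsilon/4$ we may start from a derivation with static leaves. Choose $q>2$ so large that $c_0=2/q$ satisfies $\sqrt{2^kc_0}/2\le\varepsilon/4$.

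*A variance bound.* Traverse a derivation top-down, carrying a number $c$ that starts at $c_0$.

- At a choice, round the weight $\lambda$ randomly to a neighboring multiple $\lambda'$ of $1/q$, preserving its mean. Then $\operatorname{Var}\lambda'\le\min(\lambda,1-\lambda)/q\le c_0\lambda(1-\lambda)$. At a coin, put $\lambda'=\lambda$.
- On an edge of new weight $w>0$, replace $c$ by $c/w$. Delete edges of weight zero.
- Stop at the first nodes with $c\ge1$. At such a node, the value may be replaced by any random vector with the same mean and coordinates in $[0,1]$.

All random decisions are independent. Fix a coordinate. We claim that the random value $Y$ of a node entered with $c$ has the original value $y$ as its mean, and

$$\operatorname{Var}Y\le c\,y(1-y). \tag{8}$$

This is clear at leaves and stopping nodes. At a coin or choice, conditioning on $\lambda'$ gives

$$\operatorname{Var}Y\le c\lambda y_1(1-y_1)+c(1-\lambda)y_2(1-y_2)+c\lambda(1-\lambda)(y_1-y_2)^2=c\,y(1-y).$$

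At a fork we have $c<1$. Put $a=1-c$. Then (8) is equivalent to $\mathbb E(1-Y)^2\le(1-y)(1-ay)$. It follows from independence and

$$(1-ay_1)(1-ay_2)\le1-a(y_1\vee y_2).$$

This proves (8). Summing over the coordinates shows that some outcome changes the root by at most $\sqrt{2^kc_0}/2\le\varepsilon/4$.

*Two applications.* First round the weights while keeping the values at the stopping nodes, and fix an outcome with error at most $\varepsilon/4$. Every split multiplies $c$ by at least $1/(1-\min(p,1/q))$. The number of splits on a path therefore has a computable bound $j$.

Next, use Theorem 6.1 to replace the profile at each stopping node by a point of $\mathcal P_N$, with relative error $\varepsilon/4$. By Lemma 4.4(3), the root changes by at most $\varepsilon/4$.

Finally, apply (8) again, replacing these points by random generators. The weights are already rounded and stay fixed. Some outcome has error at most $\varepsilon/4$, and it is the required $(N,q)$-derivation. ∎

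### D.2 Proof of Lemma 7.2

We use induction on $j$. Consider the top part of the derivation, down to the first splits or leaves. If $j>0$, shorten the children of these splits by induction, with relative error $\varepsilon/2$.

The leaves of the top part now come from a computable finite set $E$ of typed profiles, each realized at bounded height. Let $\gamma>0$ be a computable lower bound on their nonzero coordinates. The top part contains only forks and pure choices. If $e\in E$ occurs $n_e$ times, its value is

$$1-\prod_{e\in E}(1-e)^{n_e}.$$

Choose $M$ with $(1-\gamma)^M\le\varepsilon/2$. Suppose that two count vectors agree after capping at $M$. In each coordinate, their values are either equal or both at least $1-\varepsilon/2$. So the values are $\approx_{\varepsilon/2}$.

Label each node of the top part by its type and the capped counts of the leaves below it. If a label repeats on a path, replace the upper subtree by the lower one. Capping is compatible with addition, so the label of the root is unchanged. Repeating this reduces the top part to height at most $n(M+1)^{|E|}$. ∎
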